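\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inp}[1]{\langle #1\rangle}

\title{The Critical Penalty Growth Rate of the Relaxed Orthonormal Expansion $\ell_1$-Minimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The relaxed orthonormal expansion algorithm (rONE-L1) for basis pursuit multiplies its penalty by a factor $r>1$ in every iteration. It is known to converge exponentially to some feasible point. This paper determines that point for Gaussian sampling with ratio $\delta=n/N$. At relative distance $\eta$ from the Donoho--Tanner phase transition, the limit is exactly the original signal whenever $r\le 1+c\eta\sqrt\delta$, and this range is optimal in both $\eta$ and $\delta$ up to the absolute constant $c$. For $r=1+a\sqrt\delta$ and $\delta\to0$, the iterates follow a deterministic differential inclusion on the support of the signal, uniformly over all iterations. Solving the inclusion gives a phase transition in closed form for signals with equal magnitudes. For very sparse signals of arbitrary magnitudes, the critical value is $a\approx0.573$.
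\end{abstract}
\begin{IEEEkeywords}
Augmented Lagrange multiplier, basis pursuit, continuation, differential inclusion, phase transition.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} noiseless compressed sensing, a signal $x^o\in\bR^N$ with $k\ge1$ nonzero entries is observed through $b=Ax^o$, where $A\in\bR^{n\times N}$ and $n<N$. It is usually estimated by basis pursuit,
\[(\mathrm{BP})\qquad \min_x\|x\|_1,\ \text{ subject to } Ax=b.\]
Put $\delta=n/N$ and $\rho=k/n$. For large Gaussian matrices, (BP) returns $x^o$ when $\rho$ lies below the Donoho--Tanner curve $\rho_T(\delta)$, and $\rho_T(\delta)\sim1/(2\log(1/\delta))$ as $\delta\to0$ \cite{DT}.

For $AA'=I$, Yang, Zhang, Deng and Lu \cite{YZDL} proposed the rONE-L1 algorithm. Starting from $x_0=u_0=0$, it can be written as
\begin{equation}\label{alg}
x_{t+1}=S_{\lambda_t}\big(x_t+A'(b-Ax_t)+\lambda_tu_t\big),\qquad
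u_{t+1}=u_t+\mu_tA'(b-Ax_{t+1}),
\end{equation}
where $S_\lambda$ is soft thresholding, $\mu_t=r^t\mu_0$ with $r>1$, and $\lambda_t=1/\mu_t$. By \cite[Theorem 2]{YZDL}, $x_t$ converges at the rate $O(r^{-t})$ to a \emph{feasible} point $x^f$. Simulations in \cite{YZDL} indicate that $r=\min(1+0.04\delta,1.02)$ reproduces the phase transition of (BP), but the theorem does not say when $x^f=x^o$. Since $r$ sets the speed, one would like to know how large it may be.

Iteration \eqref{alg} is an alternating direction method of multipliers (ADMM). For the analogous method in robust principal component analysis, Lin, Chen and Ma \cite{LCM} proved optimality of the limit when $\sum\mu_t^{-1}=\infty$ and showed that it can fail otherwise. For a constant penalty, Demanet and Zhang \cite{DZ} identified the eventual linear rate on (BP) as the cosine of a principal angle, and accelerated it by $\ell_2$ regularization. Sharpness of the objective gives global linear rates for subgradient steps of geometrically decreasing length \cite{Goffin} and for restarted methods \cite{RBA,Colbrook}. Geometric convergence is also known for thresholding with continuation under restricted eigenvalue conditions \cite{XZ}, and for projected gradients up to the phase transition when $\|x^o\|_1$ is given \cite{ORS}. High-dimensional descriptions of the iterates have been developed for message passing \cite{DMM} and for ADMM with a fixed penalty \cite{Hayakawa}. A primal-dual differential inclusion for (BP) in the full space is studied in \cite{MNPR}. These results do not determine the limit of \eqref{alg} or the admissible range of $r$.

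This paper addresses both questions for the Gaussian ensemble. Theorem~\ref{exact} replaces feasibility by exact recovery throughout the success region of (BP), with $r-1$ of order $\sqrt\delta$ rather than $\delta$. Theorem~\ref{limit} identifies $x^f$ as $\delta\to0$, whether or not recovery succeeds. Theorem~\ref{pt} computes the critical value of $(r-1)/\sqrt\delta$ and shows that the range in Theorem~\ref{exact} has the optimal order.

Section~\ref{sec:limit} studies the limit of the algorithm. Section~\ref{sec:trade} derives the resulting tradeoff between speed, sparsity and undersampling. Section~\ref{sec:con} concludes and states what remains open.

\section{The Limit of rONE-L1}\label{sec:limit}
\subsection{Preliminary: Gaussian Estimates}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants that may change from line to line. The symbols $\gamma,\tilde\gamma$ denote independent standard Gaussian scalars or vectors, and $p$ is the standard normal density. For scalar $\gamma$ and $\vartheta>0$,
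\begin{equation}\label{tails}
\bP(|\gamma|\ge\vartheta)\le\frac{2p(\vartheta)}{\vartheta},\quad
\bE(|\gamma|-\vartheta)_+^2\le\min\Big\{e^{-\vartheta^2/2},\frac{4p(\vartheta)}{\vartheta^3}\Big\},\quad
\bE\big[\gamma^2\,\big|\,|\gamma|\ge\vartheta\big]\le\vartheta^2+2 .
\end{equation}
We use three standard facts \cite{FR,Vershynin}.
\begin{itemize}
\item A $1$-Lipschitz function of $\gamma$ is within $s$ of its mean with probability at least $1-2e^{-s^2/2}$.
\item With the same probability, the singular values of an $i\times j$ standard Gaussian matrix, $i\le j$, are within $\sqrt i+s$ of $\sqrt j$.
\item The projection of a fixed unit vector onto a uniformly random $n$-dimensional subspace of $\bR^N$ has norm in $[\sqrt\delta/2,2\sqrt\delta]$ with probability at least $1-2e^{-cn}$.
\end{itemize}
We also use Gordon's min-max theorem in the form given in \cite{TOH}. For a standard Gaussian matrix $G$, compact sets $\mathcal X,\mathcal Y$, a continuous function $f$ and $s\in\bR$,
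\begin{equation}\label{gordon}
\bP\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,[y'Gx+f(x)]<s\Big)\le
2\,\bP\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,\big[\|y\|\gamma'x+\|x\|\tilde\gamma'y+f(x)\big]\le s\Big).
\end{equation}

\subsection{Problem Description}
In the \emph{Gaussian ensemble}, $A=(GG')^{-1/2}G$ with $G\in\bR^{n\times N}$ standard Gaussian, and $x^o$ is deterministic. Set
\[h=\sqrt\delta,\qquad \theta=\sqrt{2\log(e/\delta)},\qquad R=\sqrt n/\theta .\]
We describe the two parameters of the algorithm by $a,m>0$ through
\begin{equation}\label{param}
r=1+ah,\qquad \mu_0=mR/\|b\| .
\end{equation}

Let $P=A'A$ and $Q=I-P$. Clearly $Pu_t=u_t$. The thresholding step defines a subgradient $g_t\in\partial\|x_{t+1}\|_1$ by
\begin{equation}\label{basic}
x_{t+1}+\lambda_tg_t=Px^o+Qx_t+\lambda_tu_t .
\end{equation}
Applying $Q$ and $P$ to \eqref{basic} and using \eqref{alg} gives
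\begin{equation}\label{split}
Qx_{t+1}=Qx_t-\lambda_tQg_t,\qquad u_{t+1}=Pg_t,\qquad P(x_{t+1}-x^o)=\lambda_t(u_t-u_{t+1}).
\end{equation}
The following is the usual energy inequality of ADMM; compare \cite{LCM}.

\begin{lem}\label{energy}
Let $A\bar x=b$ and $P\bar u=\bar u$. Put $E_t=\|Q(x_t-\bar x)\|^2+\lambda_t^2\|u_t-\bar u\|^2$ and $D_t=\inp{g_t-\bar u,x_{t+1}-\bar x}$. Then
\[\max\big\{E_{t+1}+\lambda_t^2\|Qg_t\|^2,\ \|x_{t+1}-\bar x\|^2\big\}\le E_t-2\lambda_tD_t .\]
\end{lem}
\begin{IEEEproof}
Subtract $\bar x+\lambda_t\bar u$ from \eqref{basic} and take squared norms. This gives $\|x_{t+1}-\bar x\|^2+\lambda_t^2\|g_t-\bar u\|^2=E_t-2\lambda_tD_t$. Now use $\|g_t-\bar u\|^2=\|u_{t+1}-\bar u\|^2+\|Qg_t\|^2$ and $\lambda_{t+1}\le\lambda_t$.
\end{IEEEproof}

\subsection{Exact Recovery}
Consider two conditions, with constants $0<\alpha\le M$ and $L>0$.
\begin{itemize}
\item[(C1)] $\|x^o+z\|_1-\|x^o\|_1\ge\alpha\|Qz\|-M\|Pz\|$ for all $z\in\bR^N$.
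\item[(C2)] For every $z$ with $Pz=z$ there is $w$ with $Pw=z$, $\|w\|_1\le M\|z\|$ and $\|w\|\le L\|z\|$.
\end{itemize}
The first is a sharpness condition of the kind used in \cite{RBA,Colbrook}. The second is a simultaneous quotient property \cite{Woj}, \cite[Ch.~11]{FR}.

\begin{lem}\label{det}
Assume (C1) and (C2), and let $\Lambda=\max\{M/\alpha,L^2\}$. If $r-1\le1/(400\Lambda)$ and $\mu_0\|x^o\|\le9M$, then $\|x_{t+1}-x^o\|\le12M\lambda_t$ for all $t\ge0$.
\end{lem}
\begin{IEEEproof}
By (C1), $x^o$ minimizes $\|x\|_1+M\|P(x-x^o)\|$. Hence there is $\bar u\in\partial\|x^o\|_1$ with $P\bar u=\bar u$ and $\|\bar u\|\le M$. We apply Lemma~\ref{energy} with this $\bar u$ and $\bar x=x^o$. Write
\[z_t=x_{t+1}-x^o,\quad d_t=Q(x_t-x^o),\quad \tilde u_t=u_t-\bar u,\quad F(z)=\|x^o+z\|_1-\|x^o\|_1-\inp{\bar u,z}.\]
The function $F$ is convex and nonnegative, $F(0)=0$, and $g_t-\bar u\in\partial F(z_t)$. Thus $0\le F(z_t)\le D_t$, the sequence $E_t$ is nonincreasing, and for all $i,t$,
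\begin{equation}\label{cross}
\inp{g_i-\bar u,z_t}\le D_i+F(z_t)-F(z_i)\le D_i+D_t .
\end{equation}
For $z=Pg_t$, the vector $w$ in (C2) satisfies $\|z\|^2=\inp{g_t,w}-\inp{Qg_t,w}$. Since $\|g_t\|_\infty\le1$, it follows that
\begin{equation}\label{dual}
\|\tilde u_{t+1}\|\le2M+L\|Qg_t\| .
\end{equation}

Let $T=\lceil40\Lambda\rceil$, so that $r^{2T}\le e^{82/400}<5/4$. We claim that $E_t\le100M^2\lambda_t^2$ whenever $T$ divides $t$. This holds for $t=0$ by assumption. For the induction step, shift the index and multiply $x^o$, $x_t$ and $\lambda_t$ by a common factor, so that $\lambda_0=1$ and $E_0\le100M^2$. Conditions (C1) and (C2) are unaffected. It suffices to show $E_T\le80M^2$.

Suppose that $E_T>80M^2$. With all sums over $0\le t<T$, Lemma~\ref{energy} gives
\[\sum D_t\le12M^2,\qquad \sum\mu_tD_t\le13M^2,\qquad\sum\|Qg_t\|^2\le25M^2,\]
as well as $\|d_T\|\le10M$, $\|\tilde u_0\|\le10M$ and $\|\tilde u_T\|\le11.2M$. By \eqref{dual} and $T\ge40\max\{1,L^2\}$,
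\begin{equation}\label{rms}
\frac1T\sum\|\tilde u_{t+1}\|^2\le(3M)^2,\qquad \frac1T\sum\|\tilde u_t\|^2\le(3.4M)^2 .
\end{equation}
Put $\bar d=T^{-1}\sum\mu_td_{t+1}$. We have $F(z)\ge\alpha\|Qz\|-2M\|Pz\|$ and, by \eqref{split}, $\sum\mu_tPz_t=\tilde u_0-\tilde u_T$. Jensen's inequality with weights proportional to $\mu_t$ yields
\[\alpha T\|\bar d\|\le\sum\mu_tF(z_t)+2M\|\tilde u_0-\tilde u_T\|\le56M^2,\]
so $\|\bar d\|\le1.4M$.

It remains to pass from the average to the iterates. By \eqref{split},
\[\lambda_i\mu_t\inp{g_i-\bar u,z_t}=\mu_t\inp{d_i-d_{i+1},d_{t+1}}+\lambda_i\inp{\tilde u_{i+1},\tilde u_t-\tilde u_{t+1}} .\]
Sum over $0\le t<i<T$, where $\lambda_i\mu_t\le1$. The first term telescopes in $i$ and the second in $t$. By \eqref{cross} and \eqref{rms},
\begin{align*}
\frac1T\sum\mu_t\|d_{t+1}\|^2&\le\inp{d_T,\bar d}+\frac1T\sum\lambda_t\inp{\tilde u_{t+1},\tilde u_t-\tilde u_0}+\sum D_t\\
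&\le(14+3\cdot13.4+12)M^2<67M^2 .
\end{align*}
Hence $E_T\le T^{-1}\sum E_{t+1}\le(67+9)M^2$, a contradiction. The claim follows. By monotonicity, $E_t\le125M^2\lambda_t^2$ for every $t$, and Lemma~\ref{energy} completes the proof.
\end{IEEEproof}

To verify the two conditions, define
\[\psi(\vartheta)=\bE\dist^2\big(\gamma,\vartheta\,\partial\|x^o\|_1\big)=k(1+\vartheta^2)+(N-k)\,\bE(|\gamma_1|-\vartheta)_+^2,\qquad\Psi=\min_{\vartheta\ge0}\psi(\vartheta).\]
The region $\rho<\rho_T(\delta)$ is the region $\Psi<n$ \cite{Stojnic,ALMT}.

\begin{lem}\label{gauss}
There is an absolute constant $C_0\ge1$ such that the following hold in the Gaussian ensemble with $M=C_0R/h$ and $L=C_0/\sqrt h$.
\begin{itemize}
\item[(1)] (C2) holds with probability at least $1-Ce^{-cn}$.
\item[(2)] If $0<\eta\le1/4$ and $\Psi\le(1-\eta)n$, then (C1) holds with $\alpha=\eta R/8$, with probability at least $1-Ce^{-c\eta^2n}$.
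\end{itemize}
\end{lem}
\begin{IEEEproof}
We may assume $\|G\|\le3\sqrt N$. Note that $R/h=\sqrt N/\theta$. Let $\delta_0$ be a small absolute constant.

(1) If $\delta>\delta_0$, take $w=z$. Otherwise let $j=\lceil hN\rceil$, and let $\|u\|_{(j)}$ be the sum of the $j$ largest magnitudes in $u$. Taking the maximum in each of $j$ disjoint blocks of length $\lfloor N/j\rfloor$ shows that $\bE\|\tilde\gamma\|_{(j)}\ge cj\theta$. Apply \eqref{gordon} to $G'$, with $\mathcal X$ the unit sphere of $\bR^n$ and $\mathcal Y$ the set of vectors in $\{0,\pm1\}^N$ having $j$ nonzero entries. The min-max on the right equals $\|\tilde\gamma\|_{(j)}-\sqrt j\|\gamma\|$. With probability at least $1-Ce^{-cn}$ it exceeds $cj\theta-3\sqrt{jn}$, which is at least $cj\theta/2$ because $n/j\le h$. Thus, with the stated probability, every $u=G'y$ and every $g\in\bR^N$ satisfy
\[\|u\|\le\frac{C\sqrt N}{j\theta}\|u\|_{(j)}\le\frac{C\sqrt N}{j\theta}\big(j\|g\|_\infty+\sqrt j\|u-g\|\big)\le M\|g\|_\infty+L\|u-g\| .\]
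On the range of $P$, the functional $\inp{z,\cdot}$ is therefore bounded by the norm $u\mapsto\|z\|\inf_g(M\|g\|_\infty+L\|u-g\|)$. Its Hahn--Banach extension $\inp{w,\cdot}$ to $\bR^N$ gives the required $w$.

(2) There is $\vartheta\le2\theta$ with $\psi(\vartheta)\le(1-\eta)n$. Indeed, if the minimizer of $\psi$ exceeds $2\theta$, then $k(1+4\theta^2)\le n$. Since $\theta^2\ge2$, \eqref{tails} then gives $\psi(\theta)\le n/3+n/e<3n/4$. Also $\vartheta>0$, because $\psi(0)=N$.

Let $f(z)=\max\{\inp{g,z}:g\in\partial\|x^o\|_1\}$, so that $f(z)\le\|x^o+z\|_1-\|x^o\|_1$. Apply \eqref{gordon} on the two unit spheres with the function $\vartheta f$. The min-max on the right is at least $\|\tilde\gamma\|-\dist(-\gamma,\vartheta\,\partial\|x^o\|_1)$, whose mean is at least $\eta\sqrt n/2-1$. We may assume $\eta\sqrt n\ge8$, since the assertion is otherwise trivial for large $C$. By concentration, with the stated probability, $\|Gz\|+\vartheta f(z)\ge\eta\sqrt n\|z\|/4$ for all $z$. As $Gz=GPz$,
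\begin{equation}\label{sharp}
\|x^o+z\|_1-\|x^o\|_1\ge\frac{\eta R}8\|z\|-\frac{3\sqrt N}{\vartheta}\|Pz\| .
\end{equation}
If $\delta\le\delta_0$, then $\bP(|\gamma_1|\ge\vartheta+1)\le\psi(\vartheta)/N\le\delta$ forces $\vartheta\ge c\theta$, and (C1) follows. If $\delta>\delta_0$, apply \eqref{sharp} to $Qz$ and use $\|Pz\|_1\le\sqrt N\|Pz\|\le M\|Pz\|$.
\end{IEEEproof}

\begin{thm}\label{exact}
Let $0<\eta\le1/4$ and $\Psi\le(1-\eta)n$. In the Gaussian ensemble, with probability at least $1-Ce^{-c\eta^2n}$, the following holds for all $0<a\le c\eta$ and $0<m\le1$. The limit of rONE-L1 with parameters \eqref{param} is $x^f=x^o$, and
\[\|x_{t+1}-x^o\|\le\frac Cm\,\big(1+a\sqrt\delta\big)^{-t}\,\|x^o\|\qquad\text{for all }t\ge0 .\]
\end{thm}
\begin{IEEEproof}
With this probability, both conclusions of Lemma~\ref{gauss} hold and $h/2\le\|b\|/\|x^o\|\le2h$. Then $\Lambda\le C/(\eta h)$, $\mu_0\|x^o\|\le2R/h\le9M$ and $M\lambda_0\le2C_0\|x^o\|/m$. Apply Lemma~\ref{det}.
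\end{IEEEproof}

\begin{rem}
With $a=c\eta$ and $m=1$, relative error $\epsilon$ is reached in $O(\eta^{-1}\sqrt{N/n}\,\log(2/\epsilon))$ iterations, whatever the magnitudes in $x^o$. The eventual contraction factor of \cite{DZ} for a constant penalty is at least $(1-\|b\|^2/\|x^o\|^2)^{1/2}$, which corresponds to order $N/n$ iterations per digit for small $\delta$. The growing penalty thus achieves the dependence on $M/\alpha$ that \cite{Colbrook} obtains by averaging and restarting, without either operation.
\end{rem}

\subsection{Relationship Between rONE-L1 and a Differential Inclusion}
We now consider a sequence of problems from the Gaussian ensemble such that
\begin{equation}\label{regime}
\delta\to0,\qquad \sqrt k/R\le\bar\beta,\qquad a,m,\bar\beta>0\text{ fixed}.
\end{equation}
Since $k/R^2\sim\rho/\rho_T(\delta)$, this includes both sides of the phase transition of (BP). It implies $k/n\to0$ and $n\ge\theta^2/\bar\beta^2\to\infty$. By scaling we take $\|x^o\|=1$. Let $\Omega$ be the support of $x^o$, and regard $\bR^\Omega$ as a subspace of $\bR^N$.

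Define $W(\tau),Y(\tau)\in\bR^\Omega$ by $W(0)=Y(0)=0$ and
\begin{equation}\label{ode}
\begin{aligned}
\dot W&=aW+Y-s/R,& &s\in\partial\|W\|_1\subset\bR^\Omega,\\
\dot Y&=me^{a\tau}x^o-W-\nu Y,\quad& &\nu\ge0,\quad\|Y\|\le1,\quad\nu(1-\|Y\|)=0 .
\end{aligned}
\end{equation}
For $V=(W,Y)$ this reads $\dot V+\mathcal AV-aV\ni(0,me^{a\tau}x^o)$, with $\mathcal A$ maximal monotone and $0$ in its domain. Such an inclusion has a unique locally Lipschitz solution \cite[Theorem 3.17]{Brezis}. Put $\hat x(\tau)=e^{-a\tau}W(\tau)/m$. Its derivative is $e^{-a\tau}(Y-s/R)/m$, so it has a limit $\hat x^\infty$, and
\begin{equation}\label{odetail}
\|\hat x(\tau)-\hat x^\infty\|\le\frac{1+\bar\beta}{am}\,e^{-a\tau}.
\end{equation}
Almost everywhere on $\{\|Y\|=1\}$ we have $\nu=\inp{me^{a\tau}x^o-W,Y}$. Hence $W,\nu,\dot W,\dot Y$ are bounded on compact intervals, uniformly along the sequence.

\begin{thm}\label{limit}
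Under \eqref{regime}, $\sup_{t\ge0}\|x_t-\hat x(t\sqrt\delta)\|\to0$ in probability. In particular, $\|x^f-\hat x^\infty\|\to0$ in probability.
\end{thm}
\begin{IEEEproof}
Here $o(1)$ denotes convergence to zero in probability. Fix $\tau_1>0$. For random functions on $[0,\tau_1]$, the sign $\approx$ means that their difference is $o(1)$ in $L^2(0,\tau_1)$.

Let $B=G/\sqrt n$ and $U=B_\Omega(B_\Omega'B_\Omega)^{-1/2}$. The matrix $U$ is an isometry and depends only on the columns $G_\Omega$. The singular value estimates give $\|B_\Omega-U\|=o(1)$ and $\|h^2BB'-I\|=o(1)$. Since $P=B'(BB')^{-1}B$, uniformly in $z$,
\begin{equation}\label{proj}
\|h^{-1}Pz-hB'Bz\|\le o(1)\|Bz\|,\qquad\|Pz\|=(1+o(1))\,h\|Bz\| .
\end{equation}
In particular $\|b\|/h=1+o(1)$. Thus $m_t:=h\mu_t/R$ equals $me^{ath}+o(1)$, uniformly for $th\le\tau_1$.

We show that both the algorithm and \eqref{ode} produce a triple $(Z,\xi,g)$ with $Z(0)=0$, with $\dot Z$ bounded by a constant with probability tending to one, and with
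\begin{equation}\label{star}
g\in\partial\|\xi\|_1,\qquad Z\approx Q\xi+\frac hRPg,\qquad
\dot Z\approx aQZ-\frac1RQg+\frac1hP\big(me^{a\tau}x^o-\xi\big).
\end{equation}

\emph{Step 1: the algorithm.} Put $\xi_t=m_tx_{t+1}$ and $Z_t=m_t(Qx_t+\lambda_tu_t)$. By \eqref{basic} and \eqref{split},
\begin{equation}\label{Z}
\xi_t+\frac hRg_t=Z_t+m_tPx^o,\qquad Z_{t+1}=rQ\xi_t+\frac hRPg_t .
\end{equation}
So $Z_{t+1}=\mathcal T(Z_t+m_tPx^o)$, where $\mathcal T(z)=rQS_{h/R}(z)+P(z-S_{h/R}(z))$. Soft thresholding is firmly nonexpansive, so $\mathcal T$ is $r$-Lipschitz, and $\mathcal T(0)=0$. Consequently $\|Z_1-Z_0\|\le rm_0\|b\|$ and $\|Z_{t+1}-Z_t\|\le r\|Z_t-Z_{t-1}\|+r(m_t-m_{t-1})\|b\|$. By induction,
\begin{equation}\label{speed}
\|Z_{t+1}-Z_t\|\le r^{t+1}m_t\|b\|=hm\,r^{2t+1}.
\end{equation}
Interpolate $Z(th)=Z_t$ linearly, and set $(\xi,g)=(\xi_t,g_t)$ on $(th,(t+1)h)$. On this interval, \eqref{Z} gives
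\[\dot Z=aQ\xi_t-R^{-1}Qg_t+h^{-1}P(m_tx^o-\xi_t).\]
By \eqref{speed}, $Z$ and $\dot Z$ are bounded and $Z=Q\xi_t+(h/R)Pg_t+O(h)$. This proves \eqref{star}.

\emph{Step 2: lifting the inclusion to $\bR^N$.} Let $\hat u=RB'UY$, which lies in the range of $P$. For $i\notin\Omega$ we have $\hat u_i=\gamma_i/\theta$, where $\gamma_i=\inp{G_i,UY}$. For fixed $\tau$ and given $G_\Omega$, these $\gamma_i$ are independent centered Gaussians of variance $\|Y\|^2\le1$. The expectations in this step are conditional on $G_\Omega$. Their bounds are uniform in $\tau$, so Fubini's theorem and Markov's inequality turn them into statements about $\approx$.

Let $\hat g=s$ on $\Omega$, and let $\hat g_i$ be the projection of $\hat u_i$ onto $[-1,1]$ for $i\notin\Omega$. Since $p(\theta)=\delta/(e\sqrt{2\pi})$, \eqref{tails} gives
\[R^{-2}\,\bE\|(\hat g-\hat u)_{\Omega^c}\|^2\le\frac{N}{R^2\theta^2}\cdot\frac{4p(\theta)}{\theta^3}=O(\theta^{-3}).\]
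Also $\hat u_\Omega/R=B_\Omega'UY\approx Y$. Therefore $(\hat g-\hat u)/R\approx s/R-Y$, which is bounded. Using $Q\hat u=0$ and $P\hat u=\hat u$, we obtain
\begin{equation}\label{lift}
R^{-1}Q\hat g\approx Q(s/R-Y),\qquad (h/R)P\hat g\approx hB'UY .
\end{equation}

Next we represent the constraint force $\nu Y$ by entries outside $\Omega$. Put $\omega=0$ when $\|Y\|<1$. When $\|Y\|=1$, put $\omega_\Omega=0$ and
\[\omega_i=\kappa\,\sgn(\gamma_i)\,\mathbf 1\{|\gamma_i|\ge\theta\}\quad(i\notin\Omega),\qquad\kappa=\frac{\sqrt n}{2(N-k)p(\theta)} .\]
In this case $G_i$ is the sum of $\gamma_iUY$ and an independent centered vector, and $\bE|\gamma_i|\mathbf 1\{|\gamma_i|\ge\theta\}=2p(\theta)$. Hence $\bE B\omega=UY$. By \eqref{tails} and the independence of the columns,
\[\bE\|\omega\|^2\le\frac{n}{2(N-k)p(\theta)\theta}=O(\theta^{-1}),\qquad
\bE\|B\omega-UY\|^2\le\sum_{i\notin\Omega}\bE\,\omega_i^2\|B_i\|^2\le\frac{n+\theta^2+1}{n}\,\bE\|\omega\|^2=O(\theta^{-1}).\]
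Put $\hat\xi=W+\nu\omega$. Then $\hat\xi\approx W$ and $B\hat\xi\approx U(W+\nu Y)$. Moreover $\hat g\in\partial\|\hat\xi\|_1$, because $\hat g_i=\sgn(\omega_i)$ whenever $\omega_i\ne0$. By \eqref{proj},
\[h^{-1}P(me^{a\tau}x^o-\hat\xi)\approx hB'U(me^{a\tau}x^o-W-\nu Y)=hB'U\dot Y .\]
Together with \eqref{ode} and \eqref{lift}, this shows that $\hat Z=QW+hB'UY$, $\hat\xi$ and $\hat g$ satisfy \eqref{star}.

\emph{Step 3: comparison on $[0,\tau_1]$.} Let $J=Z-\hat Z$ and $H=R^{-1}Q(g-\hat g)+h^{-1}P(\xi-\hat\xi)$. By \eqref{star},
\[J=Q(\xi-\hat\xi)+(h/R)P(g-\hat g)+\epsilon_1,\qquad\dot J=aQJ-H+\epsilon_2,\qquad\epsilon_1,\epsilon_2\approx0 .\]
The second relation shows that $H$ is bounded in $L^2$ with probability tending to one. The first relation and the monotonicity of the subdifferential give
\[\inp{H,J}=R^{-1}\inp{g-\hat g,\xi-\hat\xi}+\inp{H,\epsilon_1}\ge-\|H\|\|\epsilon_1\| .\]
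Thus $\inp{J,\dot J}\le a\|J\|^2+\|H\|\|\epsilon_1\|+\|J\|\|\epsilon_2\|$, and Gronwall's inequality yields $\sup_{[0,\tau_1]}\|J\|=o(1)$.

Now $QJ(th)=Q(m_tx_t-W(th))$ and $PJ(th)=m_t\lambda_tu_t-hB'UY(th)$. Furthermore, $P\hat x=o(1)$ by \eqref{proj}, and $Px_{t+1}=Px^o-P(Z_{t+1}-Z_t)/m_t=o(1)$ by \eqref{speed}. With $t_1=\lfloor\tau_1/h\rfloor$ we conclude that
\begin{equation}\label{finite}
\max_{t\le t_1}\|x_t-\hat x(th)\|=o(1),\qquad\lambda_{t_1}\|u_{t_1}\|\le e^{-a\tau_1}/m+o(1).
\end{equation}

\emph{Step 4: all later iterations.} Let $K$ denote constants depending only on $a,m,\bar\beta$, and not on $\tau_1$. The following statements hold with probability tending to one. By \eqref{odetail} and \eqref{proj}, $\|\hat x^\infty\|_1\le K\sqrt k\le KR$ and $\|P(x^o-\hat x^\infty)\|\le Kh$. By Lemma~\ref{gauss}(1) there is $w$ with $Pw=P(x^o-\hat x^\infty)$, $\|w\|_1\le KR$ and $\|w\|\le K\sqrt h$.

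Apply Lemma~\ref{energy} with the feasible point $\bar x=\hat x^\infty+w$ and $\bar u=0$. We have $-D_t\le\|\bar x\|_1\le KR$ and $\sum_{t\ge t_1}\lambda_t=r/(aRm_{t_1})$. By \eqref{odetail} and \eqref{finite}, $E_{t_1}\le Ke^{-2a\tau_1}+o(1)$. Hence
\[\sup_{t\ge t_1}\|x_{t+1}-\bar x\|^2\le E_{t_1}+KR\sum_{t\ge t_1}\lambda_t\le Ke^{-a\tau_1}+o(1).\]
With \eqref{odetail} and \eqref{finite}, this gives $\sup_t\|x_t-\hat x(th)\|\le Ke^{-a\tau_1/2}+o(1)$. Since $\tau_1$ is arbitrary, the theorem follows.
\end{IEEEproof}

\begin{rem}
The $N-k$ entries outside the support have vanishing Euclidean norm, but they cannot be discarded. Their joint effect is the constraint $\|Y\|\le1$ in \eqref{ode}, which removes the energy supplied by the growing penalty.
\end{rem}

\section{Speed-Sparsity-Undersampling Tradeoff}\label{sec:trade}
\subsection{The Phase Transition}
The inclusion can be solved explicitly when, for some $\beta\in[0,1)$,
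\begin{equation}\label{flat}
\Big\|\frac{\sgn(x^o)}{R}-\beta\frac{x^o}{\|x^o\|}\Big\|\to0 .
\end{equation}
This holds for signals whose nonzero entries have equal magnitudes and $\rho/\rho_T(\delta)\to\beta^2$. With $\beta=0$, it holds for \emph{all} signals with $k\log(N/n)=o(n)$.

For $0<a<2$ write $a=2\sin\phi$ with $0<\phi<\pi/2$, and put
\[\Gamma=a\,e^{(\pi/2+\phi)\tan\phi},\qquad\zeta=e^{\pi\tan\phi},\]
\begin{equation}\label{Theta}
\Theta(a)=\max\Big\{a(m+a\beta)e^{2\phi\tan\phi},\ \Gamma\min\{1+\beta,\ \zeta(1-\beta)\}\Big\}.
\end{equation}
The function $\Theta$ increases continuously and strictly from $0$ to $\infty$. Let $a^*=a^*(\beta,m)$ be the root of $\Theta(a)=1-\beta$.

\begin{thm}\label{pt}
Fix $a,m>0$ and $\beta\in[0,1)$. Let $\delta\to0$ in the Gaussian ensemble and assume \eqref{flat}. Then $\|x^f-x^o\|/\|x^o\|$ converges in probability to a constant $\mathcal E(a,\beta,m)$. This constant is zero for $a<a^*$. It is positive for all $a>a^*$, with at most finitely many exceptions.
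\end{thm}
\begin{IEEEproof}
Take $\|x^o\|=1$. By \eqref{flat}, $\sqrt k/R\to\beta$, so \eqref{regime} holds. Consider the scalar inclusion
\begin{equation}\label{scalar}
\dot w=aw+y-\beta\sigma,\qquad\dot y=me^{a\tau}-w-\nu y,\qquad w(0)=y(0)=0,
\end{equation}
with $\sigma\in\partial|w|$, $\nu\ge0$, $|y|\le1$ and $\nu(1-|y|)=0$. The pair $(wx^o,yx^o)$, with $s=\sigma\sgn(x^o)$, solves \eqref{ode} up to a forcing term bounded by the left side of \eqref{flat}. By monotonicity and Gronwall's inequality, $W-wx^o\to0$ uniformly on compact intervals. The bound \eqref{odetail} also holds for $e^{-a\tau}w/m$. Theorem~\ref{limit} therefore gives convergence to
\[\mathcal E=\lim_{\tau\to\infty}e^{-a\tau}|X(\tau)|/m,\qquad X=w-me^{a\tau}.\]

Initially $w=0$ and $y=m(e^{a\tau}-1)/a$. This lasts until $y=\beta$, at the time $\tau_0\ge0$ given by $me^{a\tau_0}=m+a\beta$. Continue with $\sigma=1$ and put $q=y-\beta$. Then
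\begin{equation}\label{osc}
\dot X=aX+q,\qquad\dot q=-X-\nu y,\qquad-(1+\beta)\le q\le1-\beta,
\end{equation}
and $(X,q)(\tau_0)=(-(m+a\beta),0)$. Since $\nu yq\ge0$, the derivative of $e^{-2a\tau}(X^2+q^2)$ is at most $-2ae^{-2a\tau}q^2$. As $\dot q(\tau_0)>0$, we get $|X|<me^{a\tau}$ for $\tau>\tau_0$. So $w>0$, the choice $\sigma=1$ is valid, and \eqref{osc} describes the solution for all later times.

Suppose first that $a\ge2$, and let $0<a_-\le a_+$ be the roots of $z^2-az+1$. Until $q$ reaches $1-\beta$, the quantity $\dot X-a_-X$ is a negative multiple of $e^{a_+\tau}$. Thus $X<0$ and $\dot X<0$, and $q$ reaches $1-\beta$ in finite time. It then stays there, and $X+(1-\beta)/a$ is a negative multiple of $e^{a\tau}$. Hence $\mathcal E>0$.

Now let $a<2$. Consider a swing that starts at $(X,q)=(0,-\ell)$, $\ell>0$, and moves towards a boundary $q=H>0$. Let $\chi$ be the elapsed time multiplied by $\cos\phi$. Before the boundary is reached,
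\begin{equation}\label{swing}
(X,\dot X,q)=-\frac{\ell\,e^{\chi\tan\phi}}{\cos\phi}\,\big(\sin\chi,\ \cos(\chi-\phi),\ \cos(\chi+\phi)\big).
\end{equation}
On $0<\chi<\pi$ this $q$ increases. It equals $\Gamma\ell$ at $\chi=\pi/2+\phi$, where $\dot X$ changes sign, and it equals $\zeta\ell$ at $\chi=\pi$, where $X=0$. Apart from the case $\Gamma\ell=H$, there are two possibilities.
\begin{itemize}
\item[(i)] If $\Gamma\ell>H$, the boundary is reached with $\dot X<0$. From then on $q=H$ and $X+H/a$ is a negative multiple of $e^{a\tau}$, so $\mathcal E>0$.
\item[(ii)] If $\Gamma\ell<H$, the boundary is either missed or reached with $\dot X>0$. In the latter case $X$ increases to zero along the boundary in finite time. The swing ends at $(0,\min\{H,\zeta\ell\})$, and $|X|\le H/a$ throughout.
\end{itemize}
After (ii), a swing in the opposite direction begins, to which the same analysis applies by symmetry. Every complete swing lasts at least $\pi/2$.

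The initial point of \eqref{osc} is the point $\chi=\pi/2-\phi$ of \eqref{swing} with $\ell_0=(m+a\beta)e^{-(\pi/2-\phi)\tan\phi}$. Define
\[\ell_{j+1}=\min\{H_j,\zeta\ell_j\},\qquad H_j=1-(-1)^j\beta .\]
As long as (ii) occurs, swing $j$ has amplitude $\ell_j$ and boundary $H_j$. For odd $j$ we have $\ell_j\le1-\beta$ and $\ell_{j+2}=\min\{1-\beta,\zeta^2\ell_j\}$. So the odd amplitudes increase to $1-\beta$, and the even ones with $j\ge2$ increase to $\bar\ell=\min\{1+\beta,\zeta(1-\beta)\}$. Both limits are attained after finitely many steps. Note that $\Theta(a)=\Gamma\max\{\ell_0,\bar\ell\}$.

If $a<a^*$, then $\Gamma\ell_j<H_j$ for even $j$. Since $\bar\ell\ge1-\beta$, we also have $\Gamma<1$, which gives the same inequality for odd $j$. Every swing is of type (ii), so $|X|\le2/a$ and $\mathcal E=0$.

If $a^*<a<2$, there is a first $j$ with $\Gamma\ell_j\ge H_j$, and $\mathcal E>0$ unless equality holds. By induction each $\Gamma\ell_j$ is strictly increasing in $a$, so each $j$ accounts for at most one exceptional $a$. Finally, $\ell_0\ge m/e$ and $\zeta\ge\zeta(a^*)>1$. Hence $(\ell_j)$ is $2$-periodic from an index independent of $a$, and only finitely many $j$ matter.
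\end{IEEEproof}

\begin{rem}\label{optimal}
The range $r-1\le c\eta\sqrt\delta$ in Theorem~\ref{exact} is optimal up to $c$. Fix $\eta\le1/4$, and take $m=1$ and equal magnitudes with $\beta^2=1-2\eta$. By \eqref{tails}, $\Psi\le\psi(\theta)\le(\beta^2+o(1))n$, so the hypothesis of Theorem~\ref{exact} holds eventually. Since $\Theta(a)\ge a$, we have $a^*\le1-\beta\le2\eta$. Thus, for every $\eta$, the conclusion of Theorem~\ref{exact} fails if the range is widened to $a\le3\eta$.
\end{rem}

\subsection{Numerical Values}
For $\beta=0$ and $m\le1$, the second term of \eqref{Theta} is the larger one, and the critical equation becomes
\[2\sin\phi\;e^{(\pi/2+\phi)\tan\phi}=1 .\]
Its root is $\phi\approx0.2906$. For all signals with $k\log(N/n)=o(n)$, the critical growth factor is therefore
\[r=1+a^*\sqrt{n/N},\qquad a^*\approx0.573 .\]

For general $\beta$, the inequality $a<a^*$ holds if and only if $a<2$,
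\[\beta<\frac{1-am\,e^{2\phi\tan\phi}}{1+a^2e^{2\phi\tan\phi}},\qquad\text{and}\qquad\Big[\ \Gamma\zeta<1\ \text{ or }\ \beta<\frac{1-\Gamma}{1+\Gamma}\ \Big].\]
Table~\ref{tab} evaluates these formulas. As $a\to0$ the whole success region of (BP) is recovered. The boundary jumps at $a\approx0.38$, where $\Gamma\zeta=1$.

\begin{table}[h]
\centering
\caption{Limiting Phase Boundary for Equal Magnitudes and $m=0.1$, Computed From \eqref{Theta}}\label{tab}
\begin{tabular}{c|cccccc}
\hline
$a=(r-1)/\sqrt\delta$&0.1&0.2&0.3&0.4&0.5&0.6\\\hline
critical $\rho/\rho_T$&0.96&0.89&0.78&0.073&0.012&none\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
For Gaussian sampling, the feasible limit of rONE-L1 is the original signal throughout the success region of (BP), provided that $r-1$ is at most a constant multiple of $\eta\sqrt\delta$. This order cannot be improved. As $\delta\to0$, the limit is determined by the inclusion \eqref{ode} for arbitrary magnitudes, and the critical growth factor is explicit under \eqref{flat}.

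Success in Theorem~\ref{pt} means that the relative error tends to zero in probability, which meets any fixed tolerance such as that of \cite{YZDL}. The identity $x^f=x^o$ in finite dimensions is proved only in the range of Theorem~\ref{exact}, and we do not know whether it persists up to $a^*$. The error bounds in the proof of Theorem~\ref{limit} decay only as powers of $1/\log(1/\delta)$, so Table~\ref{tab} need not be accurate at moderate $\delta$. The results use the initial penalty \eqref{param} in place of the quantile rule of \cite{YZDL}, and we have not extended them to partial-DCT matrices.

\end{document}
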